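# Randomized Newton Tâtonnements for Economies with Smooth Gross Substitutes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how often an auctioneer has to observe aggregate demand in order to find equilibrium prices for $n$ commodities. In a Cobb-Douglas economy with symmetric access and pairwise connectivity $\pi>0$, the power method tâtonnement is known to contract the error by the factor $1-\pi$ per round. We treat all gross substitutes economies whose cross-price effects have elasticities bounded by a known constant $E$. These include Cobb-Douglas economies, and CES economies with bounded individual substitution elasticities of at least one. Our auctioneer is centralized, uses randomization, and works with exact observations and real arithmetic. With probability at least $1-\delta$, he reduces every relative excess demand to at most $\varepsilon$ in $O(E\ln^{27}(nE/\varepsilon\delta))$ rounds. If an equilibrium exists, his prices converge to one, with the same probability, and the error after $k$ rounds is at most $2^{-k}$ beyond an initial phase. This phase lasts $E$ times a polylogarithm of $n$, $E$, $1/\delta$ and the inverse of a connectivity measure, which in the above Cobb-Douglas case can be taken to be $\pi$. In contrast, every deterministic tâtonnement needs order $1/\pi$ rounds in some Cobb-Douglas economy with $O(\pi^{-3})$ commodities.

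**Keywords:** exchange economy, Cobb-Douglas utility, CES utility, gross substitutes, tâtonnement, Newton method

**JEL Classification codes:** C6, D5

## 1 Introduction

Gross substitutability makes the continuous Walrasian tâtonnement stable (Arrow et al., 1959), while without it prices may cycle (Scarf, 1960). Later work turned to the number of price adjustments. For weak gross substitutes, Codenotti et al. (2005) bound it by a polynomial in the size of the economy and in $1/\varepsilon$. Goktas et al. (2025) obtain polynomial bounds for a wider class of economies with bounded elasticity. Cole and Fleischer (2008) prove linear convergence in the presence of a numéraire and further elasticity conditions. The ascending prices of Bei et al. (2019) require a number of aggregate demand queries polynomial in the size of the economy and in $\ln(1/\varepsilon)$.

Our starting point is the work of Shikhman et al. (2018). Following Eaves (1985), they write the Cobb-Douglas equilibrium as an eigenvector and interpret the power method as a tâtonnement. Their Theorem 4 gives the rate $(1-\pi)^k$ under symmetric access and pairwise connectivity, and they ask how the latter assumption can be weakened. Cao and Wang (2026) extend this tâtonnement to CES consumers with a common elasticity and positive tastes. Their bound on the contraction factor also tends to one as tastes and endowments become more specialized.

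In this paper we improve the convergence theorem of Shikhman et al. in three respects.

- Cobb-Douglas demand is replaced by any gross substitutes demand whose cross-price effects have bounded elasticities.
- Pairwise connectivity is dropped. It suffices that an equilibrium exists.
- After an initial phase, the error bound is $2^{-k}$ for every such economy. Connectivity affects only the length of this phase, and only polylogarithmically.

The new tâtonnement is randomized and centralized, and it needs exact observations. Our constants and the exponent 27 are large, so the gain is asymptotic.

The auctioneer follows a path of perturbed equilibria by Newton steps. The main point is a norm in which the region of convergence of these steps depends neither on the dimension nor on connectivity. This argument is a discrete relative of the small-data argument of Tevzadze (2008) for quadratic backward stochastic equations. It plays the role that box constraints play in the convex setting of Cohen et al. (2017b).

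The Newton systems have to be solved from directional derivatives alone, without products with the transposed Jacobian. For general matrices this takes order $n$ products (Dereziński et al., 2026). For symmetric Laplacians, Jambulapati et al. (2023) learn preconditioners from polylogarithmically many products along a homotopy. We prove the nonsymmetric statement that we need. Its proof borrows the successive rescaling of Cohen et al. (2016) and the use of multiscale norms from Cohen et al. (2017a). It combines them with random trees and the matching pursuit of Mallat and Zhang (1993).

Section 2 introduces the economies and measures their connectivity. Section 3 presents the tâtonnement and its convergence. Section 4 shows that randomization is necessary. All proofs are collected in the Appendix.

**Notation.** The vector of ones is $e$, the coordinate vectors are $e_j$, and $\circ$ is the componentwise product. Quotients, maxima, absolute values and exponentials of vectors are taken componentwise. We write $\|\cdot\|$ for the 1-norm and its operator norm, and $|\cdot|_2$ for the Euclidean norm. Further, $\Delta=\{p>0:\|p\|=1\}$. Constants in $O(\cdot)$ are absolute.

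## 2 Exchange economy with smooth gross substitutes

Let $x(p)$ be the aggregate demand for $n\ge2$ commodities at prices $p>0$. We choose units so that the overall endowment is $\omega=e$. The norm $\|\cdot\|_\omega$ of Shikhman et al. then becomes $\|\cdot\|$. An *equilibrium* is a vector $p>0$ with $x(p)=e$. Two assumptions hold throughout.

**Assumption 1 (Aggregate demand)** *The function $x$ is nonnegative, twice continuously differentiable and homogeneous of degree zero. It satisfies the Walras Law $p^\top x(p)=p^\top e$.*

**Assumption 2 (Smooth gross substitutes)** *There is $E\ge1$ such that the cross-price effects $w_{jl}(p)=p_l\,\partial x_j(p)/\partial p_l$, $j\ne l$, satisfy*
$$0\le w_{jl}(p\circ\exp h)\le \exp(E\|h\|_\infty)\,w_{jl}(p)\qquad\text{for all }p>0,\ h\in\mathbb R^n.$$

**Example 1 (Cobb-Douglas and CES utilities)** Let consumer $i$ have endowment $\omega_i\ge0$, a nonzero vector of tastes $a_i\ge0$, and substitution elasticity $\sigma_i\in[1,\sigma]$. His budget shares are $s_{ij}=a_{ij}p_j^{1-\sigma_i}/\sum_l a_{il}p_l^{1-\sigma_i}$. Hence
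$$w_{jl}=\sum_i \frac{s_{ij}}{p_j}\Big(p_l\omega_{il}+(\sigma_i-1)\,s_{il}\,p^\top\omega_i\Big).$$
Shares change by a factor of at most $\exp(2(\sigma-1)\|h\|_\infty)$, and prices and incomes by at most $\exp\|h\|_\infty$. So both assumptions hold with $E=4\sigma-2$. Cobb-Douglas economies have $\sigma=1$ and $E=2$.

We denote the value of excess supply and its Jacobian by
$$Z(p)=p\circ(e-x(p)),\qquad L(p)=Z'(p).$$

**Lemma 1 (Jacobian)** *The matrix $L(p)$ has nonpositive off-diagonal entries and zero column sums. Moreover, $L(p)p=Z(p)$, $L_{jj}(p)\le1+(E-1)x_j(p)$, and*
$$\|L(p\circ\exp h)-L(p)\|\le2\big(\exp(3E\|h\|_\infty)-1\big)\max_jL_{jj}(p).\tag{1}$$

Join commodities $j$ and $l$ if $w_{jl}+w_{lj}>0$. By Assumption 2 this graph does not depend on prices. Its components $N_r$ are the *submarkets*, and $\sum_{j\in N_r}p_j$ is the *value* of $N_r$. A vector is *balanced* if it sums to zero on every submarket.

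Demand in a submarket depends only on the prices in that submarket. Thus $L(p)$ is block diagonal and $Z(p)$ is balanced. Rescaling the prices of a submarket changes neither $x$ nor $L$.

**Definition 1 (Cut connectivity)** *Suppose that an equilibrium exists, and let $p^\circ$ be one in which every submarket has value one. The cut connectivity $\phi$ is the minimum of $1$ and of the numbers*
$$\sum_{j\in S,\ l\in N_r\setminus S}p_j^\circ\, w_{jl}(p^\circ),$$
*where $S$ runs over the nonempty proper subsets of all submarkets $N_r$.*

In a Cobb-Douglas economy, $Z(p)=(I-A)p$ for a fixed column-stochastic matrix $A$. An equilibrium exists exactly when there is *symmetric access*, i.e. when $A$ is a direct sum of irreducible blocks (Eaves, 1985). The *pairwise connectivity* of Shikhman et al. is
$$\pi=\min_r\min_{j,j'\in N_r}\sum_l\min\{A_{lj},A_{lj'}\}.$$

**Lemma 2 (Error bound)** *Let an equilibrium exist. For $p>0$, let $\hat p$ be the equilibrium obtained by rescaling the submarkets of $p^\circ$ to the values they have at $p$. Then $\phi>0$ and*
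$$\|Z(p)\|\ge\gamma\,\|p-\hat p\|\tag{2}$$
*with $\gamma=\phi/(nE)$. In a Cobb-Douglas economy, (2) also holds with $\gamma=\pi$.*

In particular $p^\circ$ is unique, so $\phi$ is well defined.

## 3 Tâtonnement for smooth gross substitutes

In each *round* the auctioneer calls out trial prices $p>0$ and observes $x(p)$. After $k$ rounds he posts his current prices $p^k\in\Delta$. He knows $n$, $\omega$ and $E$, but neither the consumers, nor the submarkets, nor $\phi$ or $\pi$. We count rounds, and do not charge for his calculations.

Once $x(p)$ has been observed, one further round gives $L(p)v$ to any prescribed accuracy through the quotient $(Z(p+tv)-Z(p))/t$. Lemma 1 tells the auctioneer how small $t$ must be. Such products suffice to prepare the solution of Newton systems.

**Proposition 1 (Learning a solver)** *There is an absolute constant $c$ with the following property. Let the unknown $n\times n$ matrix $L$ have nonpositive off-diagonal entries, zero column sums and diagonal entries at most one. Suppose that a query returns $Lv$ to any prescribed accuracy. Let $s\ge c\ln n$ be an integer, $a=2^{-4s}$, and $\alpha=2^{-\ell}$ with an integer $1\le\ell\le4s$. Then $O(s^{25})$ queries yield, with probability at least $1-a$, matrices $K_1,\dots,K_s$ such that*
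$$\big\|(I-K_s(\alpha I+L))\cdots(I-K_1(\alpha I+L))\big\|\le a^3.\tag{3}$$

Given $b$, the recursion $y^0=0$, $y^t=y^{t-1}+K_t(b-(\alpha I+L)y^{t-1})$ uses $s-1$ queries and ends at $Bb$ for a fixed matrix $B$. The product in (3) equals $I-B(\alpha I+L)$. Since $I-L$ is column-stochastic, $\|(\alpha I+L)^{-1}\|\le1/\alpha$, and therefore
$$\|B-(\alpha I+L)^{-1}\|\le a^3/\alpha.\tag{4}$$

**Definition 2 (Central prices)** *For $\alpha>0$, prices $p>0$ are $\alpha$-central if $q=\alpha p+Z(p)$ satisfies $\|q-e\|_\infty\le1/(768E)$.*

Central prices have an economic meaning. They clear all markets once we add a Cobb-Douglas consumer who owns $\alpha e$ and has the nearly uniform tastes $q$. The auctioneer gradually withdraws this fictitious consumer.

Let $p$ be $\alpha$-central and $\alpha'<\alpha$. With $P=\operatorname{diag}(p)$, put
$$M=P^{-1}(\alpha I+L(p))P,\qquad f(h)=x(p\circ\exp h)+\frac{\exp(-h)}{p}-(1+\alpha')e.$$
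For $p'=p\circ\exp h$ we have $p'\circ f(h)=e-\alpha'p'-Z(p')$. So $p'$ is $\alpha'$-central when $f(h)$ is small. The matrix $M$ has nonpositive off-diagonal entries and $Me=q/p>0$. Hence $M^{-1}\ge0$, and
$$\|g\|_*=\big\|M^{-1}|g|\big\|_\infty$$
is a norm.

**Lemma 3 (Newton steps)** *Let $H\ge1+\ln(\|p\|/\min_jp_j)$ and $\alpha'=\big(1-\frac1{384EH}\big)\alpha$. Let $h^0=0$ and $h^{t+1}=h^t+v^t$, where*
$$\|f(h^t)-Mv^t\|_*\le\tfrac15\|f(h^t)\|_*.\tag{5}$$
*Then $\|f(h^t)\|_*\le2^{-t}$ for all $t$.*

Following the central prices gives our first result. It involves no connectivity at all.

**Theorem 1 (Convergence I)** *Let Assumptions 1 and 2 hold, and let $\varepsilon,\delta\in(0,\frac12]$. In*
$$O\Big(E\ln^{27}\frac{nE}{\varepsilon\delta}\Big)$$
*rounds the auctioneer finds, with probability at least $1-\delta$, prices $p\in\Delta$ with*
$$x(p)\le(1+\varepsilon)e,\qquad\|Z(p)\|\le2\varepsilon,$$
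*at which every submarket has value at least $1/(2n)$.*

We now define the full tâtonnement. We call it T3, continuing the numbering of the power method T1 and its averaged version T2 in Shikhman et al. It keeps a vector $v>0$ and posts $v/\|v\|$. Before $v$ is defined, it posts $e/n$.

**Tâtonnement T3.** Start with $s=\lceil c'\ln(nE/\delta)\rceil$, where $c'$ is a large absolute constant.

1. Put $a=2^{-4s}$. Obtain $\bar p$ from Theorem 1 with accuracy $a/2$ and failure probability $a$. If $v$ is undefined or $\|Z(v)\|>a$, reset $v:=\bar p$.
2. Apply Proposition 1 to $L(\bar p)/(2E)$ with $\alpha=a$.
3. If $Z(v)=0$, keep $v$ forever. Otherwise use (4) to compute $\tilde d$ within distance $a\|Z(v)\|$ of $(2EaI+L(\bar p))^{-1}Z(v)$. Put
$$v^+=\max\{v-\tilde d,\ a\|Z(v)\|\,e/n\}.$$
4. If $\|Z(v^+)\|\le4^{-s}\|Z(v)\|$ and $\|v^+-v\|\le2^s\|Z(v)\|$, accept $v:=v^+$ and go to 3. Otherwise double $s$ and go to 1.

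**Theorem 2 (Convergence II)** *There is an absolute constant $C$ such that the following holds. Let an economy satisfy Assumptions 1 and 2 and have an equilibrium, and let $\delta\in(0,\frac12]$. With probability at least $1-\delta$, the prices posted by T3 converge to an equilibrium $p^*\in\Delta$, and:*

*(a) $\|p^k-p^*\|\le2^{-k}$ for all $k\ge CE\ln^{27}\dfrac{nE}{\phi\delta}$;*

*(b) if the economy is Cobb-Douglas with $\pi>0$, and T3 is run with $E=2$, then $\|p^k-p^*\|\le2^{-k}$ also for all $k\ge C\ln^{27}\dfrac{n}{\pi\delta}$.*

**Remark 1 (Comparison to the power method)** Theorem 4(a) of Shikhman et al. guarantees accuracy $\varepsilon$ after $O(\pi^{-1}\ln(1/\varepsilon))$ rounds. Under the same hypotheses, Theorem 2(b) gives
$$O\Big(\ln^{27}\frac n{\pi\delta}\Big)+\log_2\frac1\varepsilon$$
rounds. The dependence on $1/\pi$ becomes polylogarithmic and no longer multiplies $\ln(1/\varepsilon)$. On the other hand, T1 is deterministic and decentralized, and its bound does not contain $n$. It remains preferable when $\pi$ is large.

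**Example 2 (Cyclic economy)** Let consumer $j$ own commodity $j$ and desire only commodity $j+1$ modulo $n$. Then $\pi=0$, and T1 oscillates unless it starts at the equilibrium. Here $p^\circ=e/n$ and $\phi=1/n$. Theorem 2(a) therefore applies after $O(\ln^{27}(n/\delta))$ rounds.

## 4 Limits of deterministic tâtonnements

No deterministic rule has the guarantee of Theorem 2, even with central coordination and unlimited memory.

**Theorem 3 (Necessity of randomization)** *Let $k\ge1$ and $n\ge40(k+1)^3+3$. For every deterministic tâtonnement there is a Cobb-Douglas economy with $n$ commodities, a unique equilibrium $p^*\in\Delta$ and $\pi\ge\frac1{10(k+2)}$, such that $\|p^k-p^*\|\ge\frac12$.*

For the smallest admissible $n$, Theorem 2(b) solves all these economies to any fixed accuracy in $O(\ln^{27}(k/\delta))$ rounds.

## Appendix

**Proof of Lemma 1:** Put $w_j=\sum_{l\ne j}w_{jl}$. Homogeneity gives $w_j=-p_j\,\partial x_j/\partial p_j$, so
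$$L_{jl}=-p_jw_{jl}/p_l\quad(l\neq j),\qquad L_{jj}=1-x_j+w_j.$$
The Walras Law gives $e^\top L=0$, and Euler's identity gives $Lp=Z$.

Multiply $p_j$ by $\exp t$ and let $t$ run from $0$ to $\infty$. By Assumption 2, $x_j$ decreases at a rate of at least $\exp(-Et)w_j(p)$. Since $x_j\ge0$, we get $w_j(p)\le Ex_j(p)$.

Finally, passing from $p$ to $p\circ\exp h$ multiplies each off-diagonal entry by a factor within $\exp(\pm(E+2)\|h\|_\infty)$. Each diagonal entry is the sum of the absolute values of the other entries in its column. This gives (1). $\square$

**Proof of Lemma 2:** We have $L(p^\circ)p^\circ=0$ and $e^\top L(p^\circ)=0$. So the arc weights $p_j^\circ w_{jl}(p^\circ)$ form a circulation, and every cut has equal weight in both directions. Submarkets are connected, hence $\phi>0$.

Fix a submarket $N_r$. Order its commodities so that the ratios $y_j=p_j/p_j^\circ$ are nonincreasing. Let $S$ consist of the first $i<|N_r|$ of them, and put $\Psi=\sum_{j\in S}Z_j$. By Lemma 1, $\Psi$ is nondecreasing in the prices in $S$ and nonincreasing in the others. Hence $\Psi$ does not increase if we replace $p$ by $y_ip^\circ$ on $S$ and by $y_{i+1}p^\circ$ on $N_r\setminus S$.

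On $N_r$, the new prices arise from the equilibrium $y_ip^\circ$ by lowering the prices outside $S$ by a common factor. Assumption 2 and $E\ge1$ give
$$\Psi(p)\ge y_i\phi\int_0^{\ln(y_i/y_{i+1})}\exp(-Et)\,dt\ge\frac\phi E(y_i-y_{i+1}).$$
Summing over $i$, we get $\max y-\min y\le(nE/\phi)\sum_{j\in N_r}|Z_j(p)|$. The value of $N_r$ at $p$ lies between $\min y$ and $\max y$. Therefore $\sum_{j\in N_r}|p_j-\hat p_j|\le\max y-\min y$, and summation over $r$ proves (2).

In the Cobb-Douglas case, $\|Ah\|\le(1-\pi)\|h\|$ for balanced $h$. This is the inequality of Nesterov and Nemirovski (2015), stated as Lemma 2 in Shikhman et al., applied to each block. Since $Z(p)=(I-A)(p-\hat p)$, (2) holds with $\gamma=\pi$. $\square$

**Proof of Proposition 1:** For large $c$, the number $a$ is small compared with the absolute constants and fixed powers of $1/n$ and $1/s$ that occur below. An expression built from $L$ and known matrices can be applied to a vector with any prescribed accuracy, at one query per multiplication by $L$. Indeed, $\|L\|\le2$ gives a known bound on the propagation of errors.

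We use induction on $\ell$. For $\alpha=1$, a list of $12s$ copies of $I/2$ gives a product satisfying the bound in (3). Now let $\alpha=2^{-\ell}$, and suppose that solvers for $2^i\alpha$, $i=1,\dots,\ell$, are available. Denote their matrices in (4) by $B_i$.

*Step 1: Rescaling.* We have $\|I-B_1(\alpha I+L)\|\le a^3+\alpha\|B_1\|\le3/4$. So $O(s)$ iterations $\mu\leftarrow\mu+B_1(e-(\alpha I+L)\mu)$, started at zero, produce $\mu$ within distance $1/6$ of $(\alpha I+L)^{-1}e$. The latter vector has entries at least $2/3$ and sum $n/\alpha$. Hence
$$\mu\ge e/2,\qquad\|\mu\|\le2n/\alpha,\qquad(\alpha I+L)\mu\ge0.$$

Within this proof, let $W=\operatorname{diag}(\mu)$ and
$$M=W^{-1}(\alpha I+L)W=(1+\alpha)I-\tilde A,\qquad\tilde A\ge0.$$
We use the scalar product $\langle u,y\rangle=u^\top Wy$, with norm $\|\cdot\|_\mu$, operator norm $\|\cdot\|_{\rm op}$ and adjoint $N^*=W^{-1}N^\top W$. Then $Me\ge0$, $M^*e=\alpha e$, and
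$$\|y\|_\mu/\sqrt2\le\|Wy\|\le\sqrt{2n/\alpha}\,\|y\|_\mu.\tag{6}$$
Every matrix $N$ with nonpositive off-diagonal entries satisfies
$$2\langle y,Ny\rangle=\sum_{j\ne l}\mu_j|N_{jl}|(y_j-y_l)^2+\sum_j\mu_j(Ne+N^*e)_j\,y_j^2.\tag{7}$$
Thus $\langle y,My\rangle\ge\frac\alpha2\|y\|_\mu^2$. Schur's test gives $\|\tilde A\|_{\rm op}\le\sqrt{1+\alpha}$.

*Step 2: A multiscale norm.* For $i=1,\dots,\ell$ put
$$\beta_i=(2^i-1)\alpha,\qquad R_i=\beta_i(\beta_iI+M)^{-1},\qquad D_i=I-R_i.$$
The matrices $R_i$ and $R_i^*$ are nonnegative with row sums at most one, so $\|R_i\|_{\rm op}\le1$. From $MR_i=\beta_iD_i$ we get $\langle R_iy,D_iy\rangle\ge0$, and likewise for the adjoints. Hence both $\|D_iy\|_\mu^2$ and $\|D_i^*y\|_\mu^2$ are at most $\langle y,D_iy\rangle$. Define
$$[y]^2=\sum_i\beta_i\|D_iy\|_\mu^2,\qquad\mathcal E(y)=\sum_i\beta_i\langle y,D_iy\rangle.$$
The matrix $D_1^{-1}=I+\alpha M^{-1}$ is nonnegative with operator norm at most $3$, and $\sum_i\beta_i\le2$. Therefore
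$$\tfrac13\sqrt\alpha\,\|y\|_\mu\le[y]\le\sqrt2\,\|y\|_\mu.\tag{8}$$
Also $[R_iy]\le[y]$, since functions of $M$ commute.

For a matrix $\Phi$ with columns $\Phi^b$ put
$$\{\Phi\}^2=\sum_i\beta_i\Big\|\sum_b|D_i\Phi^b|\Big\|_\mu^2.$$
Define $[\cdot]_*$ and $\{\cdot\}_*$ in the same way with $D_i^*$ in place of $D_i$. We claim that every $Q\ge0$ commuting with $M$ satisfies
$$\sum_{b,b'}|\langle\Phi^b,MQ\Psi^{b'}\rangle|\le12\,\|Q\|_{\rm op}\{\Phi\}_*\{\Psi\}.\tag{9}$$
Telescoping the identity $\beta_{i+1}D_{i+1}-\beta_iD_i=(\beta_{i+1}-\beta_i)D_{i+1}D_i$ gives
$$MQ=D_1(\alpha D_1^{-1}Q)D_1+\sum_{i<\ell}D_{i+1}(2^i\alpha Q)D_i+D_\ell\big((2I-\tilde A)Q\big)D_\ell.$$
Replace the middle factors by their entrywise absolute values. Their operator norms are then at most $\|Q\|_{\rm op}$ times $3\beta_1$, $2\sqrt{\beta_i\beta_{i+1}}$ and $7\beta_\ell$, respectively. Move each left factor onto $\Phi^b$, take absolute values, and sum over $b,b'$. The Cauchy-Schwarz inequality yields (9).

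For single columns, (9) gives $|\langle u,My\rangle|\le12[u]_*[y]$. Also $[y]_*^2\le\mathcal E(y)$, so $\mathcal E(y)=\sum_i\langle y,MR_iy\rangle\le12\ell\sqrt{\mathcal E(y)}\,[y]$. Consequently
$$\sqrt{\mathcal E(y)}\le12\ell[y],\qquad|\langle u,My\rangle|\le12[u]_*[y]\le144\ell[u][y].\tag{10}$$

Fix $\tau=2^{-26}$ and put
$$S=I-\frac\tau\ell\sum_iR_i=(1-\tau)I+\frac\tau\ell\sum_iD_i.$$
Then $S^{-1}\ge0$, $\|S^{-1}\|_{\rm op}\le2$ and $[(I-S)y]\le\tau[y]$. Since $\langle D_iy,My\rangle=\langle D_iy,MD_iy\rangle+\beta_i\|D_iy\|_\mu^2$, we obtain
$$\langle Sy,My\rangle\ge\frac\tau\ell[y]^2.\tag{11}$$

We extend $\langle\cdot,\cdot\rangle$, $\|\cdot\|_\mu^2$, $[\cdot]^2$, $[\cdot]_*^2$ and $\mathcal E$ to matrices by summing over columns. Then (8), (10) and (11) remain valid. Steps 3 to 5 prove the following.

*Claim.* Let $Y$ be a product of at most $s$ factors $I-K'M$ with known matrices $K'$, and let $\eta=\max\{[Y],a^5\}$. With $O(s^{23})$ queries we find a matrix $K$ such that $[Y-KMY]\le4\tau\eta$, unless one of $O(s^{10})$ measurements fails. Each measurement fails with probability at most $a^2$.

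*Step 3: Measurements.* By (4) and (6), $\|\beta_iW^{-1}B_iW-R_i\|_{\rm op}\le a^2$. Put
$$X=Y-\frac\tau\ell\sum_i\beta_iW^{-1}B_iWY.$$
By (8), $[X-SY]\le a\eta$, and so $[X]\le2\eta$. Applying $X$ and $MY$ to a vector costs $O(s^2)$ queries.

Call a row vector *accessible* if it is a known linear combination of the rows of $X$ and $MY$. Let $u$ be a fixed row, $g^1,\dots,g^m$ independent standard Gaussian vectors, and $0<\epsilon<1$. The mean of the numbers $(ug^t)^2$ lies within $(1\pm\epsilon)|u|_2^2$, except with probability at most $2\exp(-m\epsilon^2/8)$ (Wainwright, 2019, Example 2.11). Together with polarization, this permits two kinds of measurement on any $n^{O(1)}$ accessible rows:

- (M1) For any prescribed $\xi>0$, using $O(s)$ Gaussian vectors, we obtain for each row $u$ a number in $(|u|_2,\ 2|u|_2+\xi]$.
- (M2) If the rows have length at most one, using $O(s/\epsilon^2)$ Gaussian vectors, we obtain all their scalar products with error at most $\epsilon$.

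Each measurement uses fresh vectors and fails with probability at most $a^2$.

*Step 4: Tree coordinates.* Denote the rows of $X$ by $X_j$, and add $X_0=0$. Apply (M1) to their differences and pass to shortest path distances. This gives a known metric $\rho$ on $\{0,\dots,n\}$ with
$$|X_j-X_l|_2\le\rho(j,l)\le2|X_j-X_l|_2+a^5.$$

We use the theorem of Fakcharoenphol et al. (2004), with Steiner points removed by Gupta (2001). For every metric $\rho$ on $n+1$ points there are weighted trees $\mathcal T$ on these points and probabilities $\theta_{\mathcal T}$ such that the tree distances satisfy $d_{\mathcal T}\ge\rho$ and $\sum\theta_{\mathcal T}d_{\mathcal T}\le\kappa\rho$, where $\kappa=O(\ln n)$. By Carathéodory's theorem, $(n+1)^2$ trees suffice.

Let $b$ range over the pairs consisting of a tree $\mathcal T$ and one of its edges. Let $\lambda_b$ be the length of that edge. Put $\Phi_{jb}=\theta_{\mathcal T}\lambda_b$ if the edge lies on the path from $0$ to $j$, and $\Phi_{jb}=0$ otherwise. Let $C$ have the rows $C_b=(X_j-X_l)/\lambda_b$, where $j,l$ are the ends of the edge and $j$ is farther from $0$. Then $\Phi$ is known, the rows of $C$ are accessible, and
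$$X=\Phi C,\qquad|C_b|_2\le1,\qquad\sum_b|\Phi_{jb}-\Phi_{lb}|\le\kappa\rho(j,l).$$

For $N=D_i$ or $N=D_i^*$, put $r_{jl}=(I-N)_{jl}$ and $r_{j0}=(Ne)_j$. Each $(r_{jl})_{l=0}^n$ is a probability vector, and $(Ny)_j=\sum_lr_{jl}(y_j-y_l)$ with $y_0=0$. Hence
$$\sum_b|(N\Phi^b)_j|\le2\kappa\Big(\sum_lr_{jl}|X_j-X_l|_2^2\Big)^{1/2}+\kappa a^5.$$
By (7), $\sum_{j,l}\mu_jr_{jl}|X_j-X_l|_2^2\le2\langle X,D_iX\rangle$. With (10) we conclude that
$$\max\{\{\Phi\},\{\Phi\}_*\}\le2\kappa\sqrt{2\mathcal E(X)}+\sqrt2\,\kappa a^5=O(s^2)\eta.$$

Put $F=\Phi^\top WMY$ and $\Theta=\Phi^\top WMS^{-1}\Phi$. The rows of $F$ are accessible. The matrix $\Theta$ is used only in the analysis. Let $U$ arise from $F$ by normalizing its nonzero rows. Then
$$\sum_b|F_b|_2=\langle\Phi U,MY\rangle\le12[\Phi U]_*[Y]\le12\{\Phi\}_*\,\eta.$$
Use (M1) to obtain numbers $\nu_b>|F_b|_2$ with $\sum_b\nu_b\le2\sum_b|F_b|_2+a^{10}$. Together with (9) for $Q=S^{-1}$, this gives
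$$\sum_b\Big(\nu_b+2\sum_{b'}|\Theta_{bb'}|\Big)=O(s^4)\eta^2.\tag{12}$$

*Step 5: Matching pursuit.* Let $T$ be an integer and $\epsilon=T^{-1/2}$. We construct matrices $C^1=0,C^2,\dots,C^T$ whose rows are known combinations of the rows of $MY$ alone. The rows of $G^t=C-C^t$ will have length at most one.

At step $t$, the dictionary consists of all rows $F_{b'}/\nu_{b'}$ and $C^t_{b'}/2$. These have length at most one. Measure their scalar products with all $G_b^t$ by (M2). For each $b$, choose the dictionary row $d$ whose measured product $\chi_b^t$ is largest in absolute value. Put $C_b^{t+1}=C_b^t+\chi_b^td$ if $|\chi_b^t|\ge4\epsilon$, and $C_b^{t+1}=C_b^t$ otherwise. In the first case
$$|G_b^{t+1}|_2^2\le|G_b^t|_2^2-(\chi_b^t)^2+2\epsilon|\chi_b^t|\le|G_b^t|_2^2-\tfrac12(\chi_b^t)^2.$$
Thus the lengths stay at most one, and $\sum_{t\le T}(\chi_b^t)^2\le2+16$. The average of $|\chi_b^t|+\epsilon$ over $t$ is therefore at most $6\epsilon$. The number $|\chi_b^t|+\epsilon$ bounds the absolute value of the true product of $G_b^t$ with every dictionary row.

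Put $V^t=Y-S^{-1}\Phi C^t$. Then $\Phi^\top WMV^t=F-\Theta C^t$, and (12) gives
$$\frac1T\sum_t\langle\Phi G^t,MV^t\rangle=\frac1T\sum_{t,b}G_b^t\cdot\Big(F_b-\sum_{b'}\Theta_{bb'}C^t_{b'}\Big)\le O(s^4)\,\epsilon\eta^2.$$
On the other hand, $\Phi G^t=SV^t+(X-SY)$. By (10), (11) and $144\ell a\le\tau^2/\ell$,
$$\langle\Phi G^t,MV^t\rangle\ge\frac\tau\ell[V^t]^2-144\ell a\eta[V^t]\ge\frac\tau{2\ell}\big([V^t]^2-\tau^2\eta^2\big).$$
For a suitable $T=O(s^{10})$, the average $\bar V$ of the $V^t$ thus satisfies $[\bar V]\le\sqrt2\,\tau\eta$. The average of the $\Phi C^t$ has the form $KMY$ with known $K$, and
$$[Y-KMY]=[(I-S)Y+S\bar V]\le\tau\eta+(1+\tau)\sqrt2\,\tau\eta\le4\tau\eta.$$
We used $T+2$ measurements of $O(s^{13})$ queries each. This proves the Claim.

*Step 6: Conclusion.* Apply the Claim $s$ times, starting from $Y=I$, for which $[I]\le1/a$. Since $(4\tau)^s=a^6$, we end with $[Y]\le a^5$. By (6) and (8), $\|WYW^{-1}\|\le9\sqrt n\,a^4\le a^3$. So the matrices $WKW^{-1}$ satisfy (3). There are at most $4s$ values of $\ell$. In total we use $O(s^{25})$ queries, and the failure probability is $O(s^{12})a^2\le a$. $\square$

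**Proof of Lemma 3:** Put $\varrho=1/(64E)$, so that $\|q-e\|_\infty\le\varrho/12$. With $w_{jl}=w_{jl}(p)$ we have
$$(Mh)_j=\sum_{l\ne j}w_{jl}(h_j-h_l)+\frac{q_j}{p_j}h_j.$$
Define $\Gamma(h)_j=\sum_{l\ne j}w_{jl}(h_j-h_l)^2$. Expanding the squares gives $\Gamma(h)\le2h\circ Mh-M(h\circ h)$. Since $M^{-1}\ge0$, we obtain
$$\|h\|_\infty\le\|Mh\|_*,\qquad\|\Gamma(h)\|_*\le2\|Mh\|_*^2.\tag{13}$$
Further, $Me=q/p$ gives $\|e/p\|_*\le2$.

*The initial residual.* The matrix exponential $\exp(-tM)$ is nonnegative with row sums at most one. Since $p^\top M=\alpha p^\top$, we have $p^\top\exp(-tM)e=\exp(-\alpha t)\|p\|$. Hence
$$\alpha(M^{-1}e)_j\le\alpha\int_0^\infty\min\{1,\ \exp(-\alpha t)\|p\|/p_j\}\,dt\le H.$$
As $f(0)=(e-q)/p+(\alpha-\alpha')e$, it follows that $\|f(0)\|_*\le\varrho/6+\varrho/6=\varrho/3$.

*The nonlinearity.* Fix $j$ and let $g(h)=x_j(p\circ\exp h)$. Differentiating Assumption 2 gives $\sum_m|\partial_m\partial_lg|\le E\,\partial_lg$ for $l\ne j$. The function $g$ is invariant under adding multiples of $e$, so
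$$g''[u,v]=\sum_{l,m\ne j}\partial_m\partial_lg\,(u_l-u_j)(v_m-v_j).$$
At points with $\|h\|_\infty\le\varrho$ we have $\partial_lg\le2w_{jl}$. At such points, the symmetry of the Hessian and the Cauchy-Schwarz inequality give $|g''[u,v]|\le2E\sqrt{\Gamma(u)_j\Gamma(v)_j}$.

Now let $\|Mh\|_*\le\varrho$. Integrating from $0$ to $h$, we get
$$|(f'(h)v+Mv)_j|\le2E\sqrt{\Gamma(h)_j\Gamma(v)_j}+\frac{|q_j-\exp(-h_j)|}{p_j}|v_j|.$$
Here $|q_j-\exp(-h_j)|\le3\varrho$. Apply $M^{-1}$, the Cauchy-Schwarz inequality in each of its rows, and (13). This gives
$$\|f'(h)v+Mv\|_*\le(4E\varrho+6\varrho)\|Mv\|_*\le\tfrac14\|Mv\|_*.\tag{14}$$

*The iteration.* Suppose that $\|f(h^i)\|_*\le2^{-i}\varrho/3$ for all $i\le t$. By (5), $\|Mv^i\|_*\le\frac65\|f(h^i)\|_*$. These bounds sum to less than $\varrho$. So (14) holds on the segment from $h^t$ to $h^{t+1}$, and
$$\|f(h^{t+1})\|_*\le\|f(h^t)-Mv^t\|_*+\tfrac14\|Mv^t\|_*\le\tfrac12\|f(h^t)\|_*.$$
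The assertion follows by induction. $\square$

**Proof of Theorem 1:** Put $\Lambda=\ln(nE/\varepsilon\delta)$ and $\alpha_0=768nE$. The Walras Law gives $0\le x_j(e)\le n$, so $e/\alpha_0$ is $\alpha_0$-central.

Let $p$ be $\alpha$-central with $\varepsilon<\alpha\le\alpha_0$. From $q=(1+\alpha)p-p\circ x(p)$ and $\alpha\|p\|=\|q\|$ we get
$$x(p)\le(1+\alpha)e,\qquad p_j\ge\frac1{2(1+\alpha)},\qquad\|p\|\le\frac{2n}\alpha.$$
Thus $H=1+\ln(8n/\varepsilon)$ is admissible in Lemma 3. Moreover, $M^{-1}\ge\operatorname{diag}(1/M_{jj})$ and $Me=q/p$ imply
$$\|g\|_\infty/\max_jM_{jj}\le\|g\|_*\le2\|p\|\,\|g\|_\infty.$$
With Lemma 1, the three norms $\|g\|_*$, $\|g\|_\infty$ and $\|Pg\|$ therefore differ by factors $\exp(O(\Lambda))$.

Choose $\lambda\in[2E(1+\alpha),4E(1+\alpha))$ so that $\alpha/\lambda$ is a power of two. Apply Proposition 1 to $L(p)/\lambda$ and $\alpha/\lambda$, with $s$ a sufficiently large constant multiple of $\Lambda$, rounded up. By (4) and the comparison of norms, a sufficiently accurate evaluation of $v^t=\lambda^{-1}P^{-1}BPf(h^t)$ satisfies (5). By Lemma 3, the prices $p\circ\exp h^t$ are $\alpha'$-central after $O(\Lambda)$ Newton steps. The passage from $\alpha$ to $\alpha'$ thus costs $O(\Lambda^{25})$ rounds.

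After $O(EH\ln(\alpha_0/\varepsilon))=O(E\Lambda^2)$ such passages we have $\alpha\le\varepsilon$. The total failure probability is $O(E\Lambda^2)2^{-4s}\le\delta$.

Normalize the final prices. Then $x(p)\le(1+\varepsilon)e$, and the Walras Law gives $\|Z(p)\|\le2\varepsilon$. Since $Z$ is balanced, the value of $N_r$ equals $\sum_{j\in N_r}q_j/\|q\|\ge1/(2n)$. $\square$

**Proof of Theorem 2:** Steps 1 and 2 of T3 fail with probability at most $2\cdot2^{-4s}$. These numbers sum to at most $\delta$ over all values of $s$. Assume that no failure occurs. Let $\gamma=\phi/(nE)$ in case (a), and $\gamma=\pi$ in case (b).

*Accepted steps.* The residual $\|Z(v)\|$ never increases, and in Step 3 it is at most $a=2^{-4s}$. An accepted step therefore has length at most $\|Z(v)\|^{3/4}$, and it divides the residual by at least four. Hence
$$\text{from any }v\text{ until the next reset, the total movement is at most }2\|Z(v)\|^{3/4}.\tag{15}$$
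For large $c'$ this is at most $1/(4n)$. So we always have $\|v\|\ge1/2$, and every submarket has value at least $1/(4n)$.

*No step is rejected once $2^s\ge C_1E^2/\gamma^2$, for a large absolute constant $C_1$.* By Lemma 2, all equilibria are rescalings of $p^\circ$ on submarkets. They therefore have the same Jacobian $L^\circ$, and $\|L^\circ\|\le2E$ by Lemma 1. Differentiating (2) gives $\|L^\circ h\|\ge\gamma\|h\|$ for balanced $h$.

Let $u>0$ lie within distance $a/\gamma$ of an equilibrium whose submarket values are at least $1/(4n)$. Then
$$\|L(u)-L^\circ\|=O(E^2a/\gamma^2).\tag{16}$$
In case (b) this is trivial, since $L$ is constant. In case (a), the cuts $S=\{j\}$ and the bound $w_j\le Ex_j$ from the proof of Lemma 1 show that $p_j^\circ\ge\phi/E$. For a submarket with a single commodity this holds because $p_j^\circ=1$. So all prices in that equilibrium are at least $\gamma/4$, and (1) gives (16).

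By (2), the estimate (16) applies to $\bar p$ and to the segment from $v$ to $\hat v$. Write $\bar L=L(\bar p)$ and $r=Z(v)$. Then $\|\bar Lh\|\ge\frac\gamma2\|h\|$ for balanced $h$, and
$$r=\bar L(v-\hat v)+\xi,\qquad\|\xi\|=O(E^2a/\gamma^3)\|r\|.$$
The vector $d=(2EaI+\bar L)^{-1}r$ is balanced, and $2Ea\|d\|\le\|r\|$. So $\|\bar Ld\|\le2\|r\|$ and $\|d\|\le4\|r\|/\gamma$. Since $\bar L(v-d-\hat v)=2Ea\,d-\xi$, we get
$$\|v-d-\hat v\|=O(E^2a/\gamma^4)\|r\|.$$
Replacing $d$ by $\tilde d$ and taking the maximum in Step 3 adds at most $2a\|r\|$ to this distance. Hence (16) also applies between $v^+$ and $\hat v$, and
$$\|Z(v^+)\|=O(E^3a/\gamma^4)\|r\|,\qquad\|v^+-v\|\le2\|r\|/\gamma.$$
Both tests in Step 4 are passed.

*Counting rounds.* The parameter $s$ thus stays below some $\bar s=O(\ln(nE/\gamma\delta))$. Steps 1 and 2 and the rejected steps together use at most $k_0=O(E\bar s^{27})$ rounds. An accepted step takes $s$ rounds and multiplies the residual by at most $4^{-s}$. After $k>k_0+\bar s$ rounds, therefore,
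$$\|Z(v)\|\le4^{-(k-k_0-\bar s)}.$$
For $k\ge k_0+3\bar s$ this excludes further resets. By (15), $v$ then converges to a vector $v^\infty$ with positive submarket values. By (2), $v^\infty$ is an equilibrium. For $p^*=v^\infty/\|v^\infty\|$ we obtain
$$\|p^k-p^*\|\le4\|v-v^\infty\|\le8\cdot2^{-\frac32(k-k_0-\bar s)}.$$
This is at most $2^{-k}$ for $k\ge3(k_0+\bar s)+6$. $\square$

**Proof of Theorem 3:** We use a resisting oracle in the sense of Nemirovski and Yudin (1983). Every positive column-stochastic matrix $A$ belongs to a Cobb-Douglas economy: consumer $j$ owns commodity $j$, and his tastes form column $j$. Observing demand at trial prices $y$ is equivalent to observing $Ay$.

Put $T=k+1$. Single out three commodities $o,+,-$, and call the other $N\ge40T^3$ commodities the pool. We shall split the indicator vector of the pool into nonnegative vectors $m_1,m_1',\dots,m_T,m_T'$, each with sum $N/(2T)$. Let $u_t,u_t'$ be their multiples with sum one. Define the column-stochastic matrix
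$$A_0=u_1e_o^\top+\sum_{t<T}\big(u_{t+1}m_t^\top+u_{t+1}'m_t'^{\top}\big)+e_+(m_T+e_+)^\top+e_-(m_T'+e_-)^\top.$$
Fix $u\in\Delta$ with $e_o^\top u=0.95$, put $\theta=1/(10(T+1))$, and let
$$A=\theta ue^\top+(1-\theta)A_0.$$
This matrix is positive and has $\pi\ge\theta$. Its *twin* is obtained by exchanging $m_T$ and $m_T'$ in the last two terms of $A_0$ only.

For $t\le k$, we choose $m_t$ and $m_t'$ after seeing the trial prices $y^1,\dots,y^t$. The last pair is chosen after all $k$ rounds. Suppose that the part $\rho$ of the pool is unassigned and that $d$ vectors remain to be chosen. As the next vector we take a vertex of
$$\{m:\ 0\le m\le\rho,\ \ m^\top y=\rho^\top y/d\ \text{ for }y=e\text{ and all trial prices seen so far}\}.$$
This polytope contains $\rho/d$, so it is nonempty.

By construction, all vectors with index at least $t$ have the same scalar product with $y^t$. Hence $Ay^t$ is determined by the vectors with index at most $t$, and it is the same for the twin. The construction is therefore consistent, and the auctioneer posts the same $p^k$ in both economies.

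A vertex has at most $T$ coordinates strictly between their bounds. So all but at most $2T^2$ commodities of the pool belong entirely to one vector. Consequently
$$\sum_t(1-m_t^\top u_t)\le\frac{2T}N\cdot2T^2\le0.1.$$
We have $A_0e_o=u_1$ and $A_0u_t\ge(m_t^\top u_t)u_{t+1}$, where $u_{T+1}=e_+$. Since $A_0e_+=e_+$, it follows that $(A_0^ie_o)_+\ge0.9$ for all $i\ge T+1$. The equilibrium $p^*=\theta\sum_{i\ge0}(1-\theta)^iA_0^iu$ thus satisfies
$$p_+^*\ge0.95\cdot0.9\cdot(1-\theta)^{T+1}>3/4.$$
In the twin economy the same holds for commodity $-$. The two equilibria are at distance at least one, so $p^k$ is at distance at least $1/2$ from one of them. $\square$
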